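# A KRAFT INEQUALITY FOR COVARIATE BALANCE ACROSS DOSES AND BANDWIDTHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighting methods for continuous treatments usually return one weight per unit, which must then serve every dose and every bandwidth. We determine how well one such vector can balance $d\ge4$ covariates, as measured by the supremum over doses of the ReLU integral probability metric. At a single bandwidth $h$, the smallest imbalance has order $(nh)^{-1/2-3/(2d)}$, and choosing new weights for each dose gains only a constant factor. Different bandwidths, however, compete for a fixed budget. Up to constants, one vector can come within factors $\lambda_l$ of the optimum at the bandwidths $2^{-l}$ if and only if $\sum_l\lambda_l^{-2d/3}\le1$. Serving $L$ dyadic bandwidths therefore costs a factor of exact order $L^{3/(2d)}$. The upper bound is attained by a convex program and needs no smoothness of the generalized propensity score. The lower bound covers all nonnegative weights, even under complete randomization. An experimenter who assigns the doses can avoid this cost.

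## 1 INTRODUCTION

When a dose is not under the investigator's control, units receiving different doses differ in their covariates. Weighting corrects for this before any outcome is examined. The average dose–response function (ADRF) is then estimated by smoothing the weighted outcomes, with a bandwidth that is often chosen afterwards.

Anonymous (2026) proposes CBSupIPM, which minimizes the largest integral probability metric (IPM), over doses, between the locally weighted covariates and the full sample. Two kinds of weights appear in that paper. Its theory concerns weights that change with the target dose (its Eq. (8)). Its experiments use an estimator with one weight per unit (its Eq. (9)), as do independence weights (Huling et al., 2024). We ask how much balance is lost by using one vector.

We obtain three answers. First, serving all doses at one bandwidth costs only a constant factor. Second, serving several bandwidths has an unbounded cost, described up to constants by an analogue of Kraft's inequality for code lengths. Third, this cost disappears if the doses can be designed. Weighting thus matches the best experiment at any one bandwidth, but not at many bandwidths together.

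The reason can be stated informally. Balancing $k$ features in each dose window of length $h$ reduces the imbalance from $(nh)^{-1/2}$ to $(nh)^{-1/2}k^{-3/(2d)}$, and uses about $k/h$ bits of freedom. A weight vector has only $O(n)$ useful bits. Each halving of the bandwidth exposes a new random binary digit of every dose, so bits spent at one bandwidth cannot be reused at another.

## 2 PRELIMINARIES

### 2.1 Notation and Assumptions

We observe i.i.d. triples $(X_i,T_i,Y_i)$, with $T_i\in[0,1]$ and $X_i$ in the unit ball $\mathbb B^d$, $d\ge4$. Covariates on a cube are first mapped to the ball, and all conditions refer to the mapped covariates. Let $\widehat{\mathbb P}_X$ be their empirical law. For a signed measure $\nu$ on the ball, put
$$\|\nu\|=\sup_{f\in\mathcal F}|\nu(f)|,\qquad \mathcal F=\{x\mapsto(\omega^\top x+b)_+:\ \omega\in\mathbb S^{d-1},\ |b|\le1\}.$$
Then $\|\mathbb P-\mathbb Q\|$ is the ReLU IPM of Park et al. (2025). The discriminators take values in $[0,2]$. The constant $1$ is an average of two of them, so $|\nu(1)|\le\|\nu\|$.

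**Assumption 2.1 (Overlap).** For some $\eta>0$, $\eta\le p_{T|X}(t\mid x)\le1/\eta$ for all $t$ and $x$.

No continuity of this density is required.

**Assumption 2.2 (Full-dimensional covariates).** On some cube in $\mathbb B^d$, $\mathbb P_X$ is at least $\eta$ times Lebesgue measure.

This assumption is used only for lower bounds. Fix $\kappa\in(0,1/2)$ and write
$$a=\frac3{2d},\quad \theta=\frac12-a,\quad N_l=n2^{-l},\quad r_l=N_l^{-1/2-a},\quad \mathcal L_n=\{l\in\mathbb N:\ n^{\kappa-1}\le2^{-l}\le n^{-\kappa}\}.$$
Intervals are half-open, and a dyadic interval of length $2^{-l}$ has *level* $l$. For an interval $I$, let $N_I=n|I|$ and $n_I=\#\{i:T_i\in I\}$. Constants $c,C>0$ depend only on $d,\eta,\kappa$ and the cube, and $n$ is taken large.

### 2.2 Two Forms of the SupIPM Risk

For $w\in[0,\infty)^n$, let $w(J)=\sum_{T_i\in J}w_i$. With the uniform kernel and bandwidth $2^{-l}$, the empirical SupIPM risk of $w$ is
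$$\widehat R_l(w)=\sup_{J\subset[0,1],\ |J|=2^{-l}}\Big\|\frac1{w(J)}\sum_{T_i\in J}w_i\delta_{X_i}-\widehat{\mathbb P}_X\Big\|.\tag{1}$$
A window with $w(J)=0$ is given the value 2. This risk is the largest confounding bias, relative to the sample average, over response surfaces $f(x)$ in the absolutely convex hull of $\mathcal F$.

The *dose-specific optimum* $\widehat R_l^{\rm loc}$ is obtained by minimizing over $w$ inside the supremum in (1). It corresponds to CBSupIPM with an unrestricted score.

### 2.3 Review of Related Results

The imbalance term in Theorem 4.1 of Anonymous (2026) is $h^2+(nh)^{-1/2}$ plus a score approximation error, up to logarithms. Park et al. (2025) work with the analogous order $n^{-1/2}$ for binary treatments. Huling et al. (2024) prove a pointwise ADRF rate for one weight vector, and Sengupta & Imai (2026) construct minimum-norm balancing weights for continuous treatments.

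The exponent $1/2+3/(2d)$ is that of zonoid approximation by freely chosen points (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023). Positive weights on random points are studied for kernel classes by Hayakawa (2026) and Neumayer et al. (2026). Those results concern a single integration problem, whereas (1) couples many overlapping ones. We know of no earlier result on the trade-off between bandwidths.

## 3 BALANCE ATTAINABLE BY ONE WEIGHT VECTOR

### 3.1 Construction of the Weights

A *budget* is a nonzero deterministic vector $(\pi_l)_{l\in\mathcal L_n}$ with $\pi_l\ge0$ and $\sum_l\pi_l\le1$. Let $\bar l$ be the largest level with $N_{\bar l}\ge n^{\kappa\theta}$, and let $\mathcal D$ consist of the dyadic intervals of levels $0,\dots,\bar l$. For $I\in\mathcal D$ of level $j$, set
$$\tilde\pi_j=\frac14\sum_{l\in\mathcal L_n}\frac{\pi_l}{(1+|j-l|)^2},\qquad \Lambda_I=\tilde\pi_j^{-a}N_j^\theta .$$
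Note that $\sum_j\tilde\pi_j\le1$. With $\nu_J^w=\sum_{T_i\in J}w_i\delta_{X_i}-N_J\widehat{\mathbb P}_X$, define
$$\widehat w\in\operatorname*{argmin}_{w\in[0,2/\eta]^n}D(w),\qquad D(w)=\max_{I\in\mathcal D}\frac{\|\nu_I^w\|}{\Lambda_I}.\tag{2}$$
This convex program uses neither the outcomes nor an estimate of the treatment density.

**Theorem 3.1 (Every budget is attainable).** *Under Assumption 2.1, for every budget,*
$$\mathbb E\max_{l\in\mathcal L_n}\ \pi_l^{3/(2d)}\,\frac{\widehat R_l(\widehat w)}{r_l}\le C .$$

The proof is in Appendix A.

### 3.2 The Kraft Inequality

The converse shows that these budgets describe all attainable imbalances, up to constants.

**Theorem 3.2 (No weights exceed the budget).** *Under Assumptions 2.1 and 2.2, with probability tending to one, $\widehat R_l^{\rm loc}\ge cr_l$ for all $l\in\mathcal L_n$, and*
$$\sum_{l\in\mathcal L_n}\Big(\frac{r_l}{\widehat R_l(w)}\Big)^{2d/3}\le C\qquad\text{for all }w\in[0,\infty)^n.\tag{3}$$

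The proof is in Appendix B. The weights in (3) may depend on the data in any way, and need not be bounded or have a large effective sample size.

**Corollary 3.3 (Cost of $L$ bandwidths).** *Under both assumptions, for deterministic sets $\mathcal S\subset\mathcal L_n$ of $L=L_n\ge1$ levels,*
$$\inf_{w\ge0}\ \max_{l\in\mathcal S}\ \frac{\widehat R_l(w)}{r_l}=\Theta_P\big(L^{3/(2d)}\big).$$

*Proof.* For the upper bound, take $\pi_l=1/L$ on $\mathcal S$ in Theorem 3.1. For the lower bound, some term of (3) with $l\in\mathcal S$ is at most $C/L$. ∎

For $L=1$, both $\inf_w\widehat R_l(w)$ and $\widehat R_l^{\rm loc}$ have order $r_l$, with no logarithmic factor. For $\mathcal S=\mathcal L_n$, the cost has order $(\log n)^{3/(2d)}$.

### 3.3 Comparison with Designed Doses

Theorem 3.2 includes the case in which $T$ is uniform and independent of $X$, so confounding is not the source of the cost. An experimenter can choose each binary digit of the doses, and so has a new budget at every level.

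**Proposition 3.4.** *For any $X_1,\dots,X_n\in\mathbb B^d$, the doses $(i-\frac12)/n$, $1\le i\le n$, can be assigned to the units so that equal weights satisfy $\widehat R_l\le Cr_l$ for all $l\in\mathcal L_n$.*

This follows by applying the halving method of Matoušek (1996) recursively; see Appendix C.

## 4 UNIFORM CONVERGENCE AT ALL BANDWIDTHS

Let $f^*(x,t)=\mathbb E[Y\mid X=x,T=t]$. Under unconfoundedness, the ADRF is $\mu(t)=\mathbb Ef^*(X,t)$. Take $\widehat w$ from (2) with $\pi_l=1/|\mathcal L_n|$. Let $\widehat\mu_h(t)$ be the $\widehat w$-weighted mean outcome in the window of length $h$ centered at $t$.

**Corollary 4.1.** *Suppose that Assumption 2.1 holds, $\mu\in C^2$, and the errors $Y-f^*(X,T)$ are conditionally sub-Gaussian with a fixed constant. Suppose also that $f^*(\cdot,t)$ and $\partial_tf^*(\cdot,t)$ are bounded in $C^\alpha(\mathbb B^d)$, uniformly in $t$, for some $\alpha>d/2$. Then*
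$$\max_{h=2^{-l},\ l\in\mathcal L_n}\ \sup_{h/2\le t\le1-h/2}\ \frac{|\widehat\mu_h(t)-\mu(t)|}{h^2+\sqrt{\log n/(nh)}}=O_P(1).$$

**Remark.** The bound remains valid when $h$ is selected from the outcomes. For the corresponding rate at a preset bandwidth, Anonymous (2026) assumes $\alpha\ge(d+3)/2$ and a smooth balancing score. That outcome regularity can replace propensity smoothness is known in other settings (Hirshberg & Wager, 2021; Kim & Wang, 2026). The proof is in Appendix C.

## 5 DISCUSSION

**Contribution.** We characterize, up to constants, the SupIPM risks that one weight vector can attain jointly across bandwidths. The characterization separates weighting from experimental design, although the two are equally effective at any single bandwidth.

**Limitation.** The upper bound uses $\theta>0$, and we do not determine the order for $d\le3$. The results are stated for the uniform kernel. Theorem 3.2 concerns worst-case bias given the sample, and is not a minimax lower bound for ADRF estimation. Although (2) is convex, evaluating it requires a maximization over neurons, which may be expensive for large $d$.

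## REFERENCES

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

Anonymous. Covariate balancing for estimating continuous treatment effects using supremum of integral probability metrics. Submission to ICLR 2027, 2026.

J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162, 1989.

A. Giannopoulos. On some vector balancing problems. *Studia Mathematica*, 122, 1997.

E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik*, 64, 1989.

S. Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.

D. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 49, 2021.

J. Huling, N. Greifer, and G. Chen. Independence weights for causal inference with continuous treatments. *JASA*, 119, 2024.

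S.-J. Kim and K. Wang. Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410, 2026.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

T. Mao, J. Siegel, and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv preprint, 2024.

J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, 177, 1996.

S. Neumayer, M. Schäfer, and T. Ullrich. Random nodes with positive weights: Richter-Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

Y. Park, K. Kim, I. Kong, and Y. Kim. ReLU integral probability metric and its applications. arXiv:2504.18897, 2025.

S. Sengupta and K. Imai. Balancing covariates for continuous treatments by exploiting continuity. arXiv:2610.41186, 2026.

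Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 62, 1967.

J. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

## A PROOF OF THEOREM 3.1

Let $\mathcal E$ be the event that $n_I\le2N_I/\eta$ for all $I\in\mathcal D$. By Chernoff's bound, $\mathbb P(\mathcal E^c)\le n\exp(-cn^{\kappa\theta})$.

### A.1 Two Lemmas

The first lemma combines the decomposition of Matoušek (1996) with the Gaussian method of Gluskin (1989).

**Lemma A.1.** *Let $x_1,\dots,x_m\in\mathbb B^d$, and let $\xi$ be standard Gaussian in $\mathbb R^m$. Take finitely many sets $S_q\subset\{1,\dots,m\}$ and numbers $k_q>0$. With probability at least $\exp(-\sum_qk_q)$,*
$$\Big\|\sum_{i\in S_q}\xi_i\delta_{x_i}\Big\|\le C|S_q|^{1/2}k_q^{-a}\quad\text{for all }q.$$

*Proof.* By continuity we may assume that the points are distinct. Consider one set $S$ and one $k>0$, and put $y_i=(x_i,1)$. Every discriminator is a multiple, at most $\sqrt2$, of $\langle v,(x,1)\rangle_+$ for some $v\in\mathbb S^d$.

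Lemma 6 of Matoušek (1996) gives sets $\mathcal N_j\subset\mathbb S^d$, $j\ge1$, of size at most $C2^{jd}$ with the following property. Every $v\in\mathbb S^d$ has an approximant $v'\in\mathcal N_j$ such that $|v-v'|\le2^{-j}$ and the signs of $\langle v,y_i\rangle$ and $\langle v',y_i\rangle$ differ for at most $2^{-j}|S|$ indices $i\in S$.

Choose $j_*$ with $2^{j_*}>|S|$. Let $v_{j_*}$ approximate $v$, and let $v_{j-1}\in\mathcal N_{j-1}$ be a fixed approximant of $v_j$. Then $|v-v_j|\le2^{1-j}$, and on $S$,
$$\langle v,y_i\rangle_+=\sum_{j=1}^{j_*}\big(\langle v_j,y_i\rangle+\langle v-v_j,y_i\rangle\big)\Delta_j(i),$$
where $\Delta_j(i)=1\{\langle v_j,y_i\rangle>0\}-1\{\langle v_{j-1},y_i\rangle>0\}$, with the second indicator omitted for $j=1$.

The vector $\Delta_j$ has at most $2^{1-j}|S|$ nonzero entries, and $|\langle v_j,y_i\rangle|\le C2^{-j}$ at those entries. Hence the $j$th term is a combination, with bounded coefficients, of $d+2$ vectors determined by $v_j$. Each has Euclidean length at most $C|S|^{1/2}2^{-3j/2}$.

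Put $z_j=2^{jd}/k$. For each such vector $\phi$, impose the slab condition $|\langle\xi,\phi\rangle|\le\min(z_j^{1/2},z_j^{a/2})|\phi|$. Together these conditions bound the norm in the lemma by
$$C|S|^{1/2}k^{-a}\sum_j\min(z_j^{1/2-a},z_j^{-a/2})\le C|S|^{1/2}k^{-a}.$$
The negative logarithms of the slab probabilities sum to at most $Ck\sum_j\min(z_j^{1/2},z_j^{-1})\le Ck$.

By Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Apply this to the slabs of all the sets $S_q$, with $k=k_q/C$. ∎

The second lemma is the disambiguation argument of Alon et al. (2021). We repeat it to record the dependence on $M/v$. Fix thresholds $u_-<u_+$. A class $\mathcal G\subset\mathbb R^U$ *shatters* $S\subset U$ if, for every $A\subset S$, some $g\in\mathcal G$ is at least $u_+$ on $A$ and at most $u_-$ on $S\setminus A$.

**Lemma A.2.** *Suppose that $|U|\le M$, $0<v\le M$, and $\mathcal G$ shatters no set of size greater than $v$. There is a family $\mathcal A$ with $\log|\mathcal A|\le2v\log^2(eM/v)$ such that each $g\in\mathcal G$ has an $A\in\mathcal A$ with $\{g\ge u_+\}\subset A\subset\{g>u_-\}$.*

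*Proof.* Let $s(\mathcal G')$ count the sets shattered by a subclass $\mathcal G'$. Then $s(\mathcal G)\le(eM/v)^v$. At a point $i$, let $\mathcal G'_+$ and $\mathcal G'_-$ be the subclasses with $g_i\ge u_+$ and $g_i\le u_-$. A set shattered by both remains shattered by $\mathcal G'$ after adding $i$. Hence $s(\mathcal G'_+)+s(\mathcal G'_-)\le s(\mathcal G')$.

Given $g$, scan $U$ in a fixed order, starting from $\mathcal G'=\mathcal G$. Label each point with the sign whose subclass has the larger count, breaking ties by $+$. If $g$ lies in the opposite subclass, reverse the label and replace $\mathcal G'$ by that subclass.

Each reversal at least halves $s(\mathcal G')$, which stays at least one. There are thus at most $v'=v\log_2(eM/v)$ reversals. Their positions determine the set $A$ labeled $+$, and there are at most $(eM/v)^{v'}$ choices of positions. ∎

### A.2 The Dyadic Objective

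We prove that $\mathbb ED(\widehat w)\le C$.

**Step 1: duality and symmetrization.** This step follows the use of duality in Hirshberg & Wager (2021) and of offset processes in Liang et al. (2015).

A *profile* is a vector $\beta=(\beta_I)_{I\in\mathcal D}$ of nonnegative numbers. Let $\mathcal G_\beta$ consist of the functions $g(x,t)=\sum_I\beta_If_I(x)1_I(t)$, with each $f_I$ in the absolutely convex hull of $\mathcal F$. Let $\mathcal H$ be the union of the $\mathcal G_\beta$ with $\sum_I\beta_I\Lambda_I\le1$. It is convex and symmetric. Writing $g_i=g(X_i,T_i)$,
$$D(w)=\sup_{g\in\mathcal H}\sum_i\Big(w_ig_i-\int_0^1g(X_i,t)\,dt\Big).$$

Condition on the covariates. Put $W_i=1/p_{T|X}(T_i\mid X_i)$ and $y_i=W_ig_i$, so that $\mathbb Ey_i=\int_0^1g(X_i,t)\,dt$. Restricting to $W_i/2\le w_i\le3W_i/2$ and using the minimax theorem gives
$$D(\widehat w)\le\sup_{g\in\mathcal H}\sum_i\big(y_i-\tfrac12|y_i|-\mathbb Ey_i\big).$$
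With $\chi(y)=y-|y|/4$, the summand equals $\chi(y_i)-\mathbb E\chi(y_i)-(|y_i|+\mathbb E|y_i|)/4$. Symmetrization with independent uniform signs $\sigma_i$ bounds the expectation by $2\mathbb E\sup_g\sum_i(\sigma_i\chi(y_i)-|y_i|/4)$. Moreover,
$$\sigma\chi(y)-\tfrac14|y|\le\tfrac34(\sigma-\tfrac15)y_++\tfrac54(-\sigma-\tfrac15)y_-.$$
By the symmetry of $\mathcal H$ and of the signs,
$$\mathbb ED(\widehat w)\le4\,\mathbb E\Psi,\qquad \Psi=\sup_{g\in\mathcal H}\sum_iW_i(\sigma_i-\tfrac15)(g_i)_+.\tag{4}$$
Since $\Psi\le Cn$, the event $\mathcal E^c$ is negligible. We now fix a sample in $\mathcal E$, so that only the signs are random.

**Step 2: level sets for a fixed profile.** Put $\gamma=1/80$ and $p=1/(1-\theta)>1$. For a profile $\beta$ and $j\in\mathbb Z$, define
$$b_I=\frac{\beta_I\Lambda_I}{N_I},\quad b=\sum_Ib_I1_I,\quad Q_j=n\,|\{t:b(t)>2^{j-1}\}|,\quad M_j=\Big(\sum_{r\le j}2^{r-j}Q_r^{1/p}\Big)^p.$$
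Each $M_j$ is increasing in $\beta$, and $M_j\ge Q_j$. Since $(2^jM_j)^{1/p}=\sum_{r\le j}2^{\theta(r-j)}(2^rQ_r)^{1/p}$, Young's convolution inequality yields
$$\sum_j2^jM_j\le C\sum_j2^jQ_j\le Cn\int_0^1 b=C\sum_I\beta_I\Lambda_I.\tag{5}$$

Fix $u>0$ and use the thresholds $(1\pm\gamma)u$. Let $U_j=\{i:2^{j-1}<b(T_i)\le2^j\}$. On $\mathcal E$ we have $|U_j|\le2Q_j/\eta$. Suppose that $\mathcal G_\beta$ shatters a set $S\subset U_j$ of size $m\ge1$, and let $m_I=\#\{i\in S:T_i\in I\}$.

Apply Lemma A.1 with $k_I=\tilde\pi_lm_I$ for each $I$ of level $l$ with $m_I>0$. These numbers sum to at most $m$. A volume bound gives $\mathbb P(\|\xi\|_1\le m/10)<e^{-m}$. Hence some $\xi\in\mathbb R^S$ satisfies both $\|\xi\|_1\ge m/10$ and all the bounds of the lemma. Pair it with the difference of two functions realizing the sign patterns of $\xi$ and $-\xi$. This gives
$$\frac{\gamma um}{10}\le\sum_I\beta_I\Big\|\sum_{i\in S,\ T_i\in I}\xi_i\delta_{X_i}\Big\|\le C\sum_Ib_IN_I^{1-\theta}m_I^\theta.\tag{6}$$

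Group the intervals with $b_Im_I>0$ according to the integer $r$ for which $\sum_{I'\supseteq I}b_{I'}\in(2^{r-1},2^r]$. Only $r\le j$ occurs. Within group $r$,
$$\sum b_I1_I\le2^r1\{b>2^{r-1}\},$$
so $\sum b_Im_I\le2^rm$ and $\sum b_IN_I\le2^rQ_r$. By Hölder's inequality, the group contributes at most $2^rm^\theta Q_r^{1-\theta}$ to the last sum in (6). Therefore $m\le C(2^j/u)^pM_j$.

For $2^j\le u$, apply Lemma A.2 on $U_j$ with $M=CM_j$ and $v=(2^j/u)^pM$. For $2^j>u$, use all subsets of $U_j$. Units with $b(T_i)=0$ have $g_i=0$ and are left out. Combining these choices gives a family $\mathcal A(\beta,u)$ with
$$\log|\mathcal A(\beta,u)|\le C\sum_jM_j\min\{1,(2^j/u)^{(1+p)/2}\}.\tag{7}$$
For each $g\in\mathcal G_\beta$, it contains a set between $\{i:g_i\ge(1+\gamma)u\}$ and $\{i:g_i>(1-\gamma)u\}$.

**Step 3: a simultaneous bound.** Let $\zeta=n^{-\kappa\theta^2}$, so that $\Lambda_I\ge1/\zeta$. Let $\mathcal U$ consist of the heights $n^{-1}(1+\gamma)^r\le5\zeta$, $r=0,1,\dots$. Consider the profiles whose nonzero entries are powers of two in $[n^{-2},1]$, and let $s(\beta)$ count those entries. At most $n^{2s}$ such profiles have $s(\beta)=s$.

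For a set $A$ of units, let $Z_A=\frac\eta5\sum_{i\in A}W_i(\sigma_i-\frac1{10})$. Since $W_i\le1/\eta$, we have $\mathbb Ee^{Z_A}\le1$. Hence
$$Z=\sum_{u\in\mathcal U}\sum_\beta\frac{n^{-3(s(\beta)+1)}}{|\mathcal A(\beta,u)|}\sum_{A\in\mathcal A(\beta,u)}e^{Z_A}$$
has expectation at most one. For all these $u$, $\beta$ and $A$,
$$Z_A\le\log|\mathcal A(\beta,u)|+3(s(\beta)+1)\log n+Z.\tag{8}$$

**Step 4: summation over heights.** Let $g\in\mathcal H$, and round its nonzero profile entries up to powers of two. Then $g\in\mathcal G_\beta$ with $\sum_I\beta_I\Lambda_I\le2$, $\sum_I\beta_I\le2\zeta$ and $|g|\le4\zeta$.

For $u\in\mathcal U$, obtain $\beta^u$ by deleting the entries not exceeding $\gamma u/(2\bar l+2)$. This is one of the profiles of Step 3. The deleted terms change $g$ by at most $\gamma u$ at any point. Thus some $A_u\in\mathcal A(\beta^u,u)$ satisfies
$$\{i:g_i\ge(1+2\gamma)u\}\subset A_u\subset\{i:g_i>(1-2\gamma)u\}.$$

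Put $\tilde g_i=\sum_u\gamma u1\{i\in A_u\}$. Summing a geometric series shows that $|\tilde g_i-(g_i)_+|\le4\gamma(g_i)_++1/n$. Consequently,
$$(\sigma_i-\tfrac15)(g_i)_+\le(\sigma_i-\tfrac1{10})\tilde g_i+\tfrac2n,$$
and the sum in (4) is at most $C+C\sum_uuZ_{A_u}$.

We bound the last sum by (8). Using (7), monotonicity of $M_j$, $p>1$ and (5),
$$\sum_uu\log|\mathcal A(\beta^u,u)|\le C\sum_j2^jM_j\le C.$$
Also $\sum_uu\le C\zeta$ and $\sum_uu\,s(\beta^u)\le C\log n\sum_I\beta_I\le C\zeta\log n$. We conclude that $\Psi\le C+C\zeta(\log^2n+Z)$. By (4), $\mathbb ED(\widehat w)\le C$.

### A.3 From Dyadic Intervals to All Windows

Let $l\in\mathcal L_n$ with $\pi_l>0$, and let $|J|\le2^{-l}$. Split $J$ into at most two dyadic intervals of each level $j=l,\dots,\bar l$, and at most two remainders contained in intervals of level $\bar l$. An interval $I$ of level $j$ has
$$\Lambda_I\le C\pi_l^{-a}N_l^\theta(1+j-l)^{2a}2^{-\theta(j-l)},$$
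which is summable in $j$. A remainder inside $I$ contributes at most $2w(I)+2N_{\bar l}\le4N_{\bar l}+2D(w)\Lambda_I$. Since $N_{\bar l}\le2N_l^\theta$,
$$\|\nu_J^w\|\le C(1+D(w))\,\pi_l^{-a}N_l^\theta.\tag{9}$$
Finally, $|w(J)-N_J|\le\|\nu_J^w\|$, so the norm in (1) is at most $3\|\nu^w_J\|/N_J$. This also holds under our convention for $w(J)=0$. As $N_l^{\theta-1}=r_l$, Theorem 3.1 follows. ∎

## B PROOF OF THEOREM 3.2

### B.1 Local Test Functions

Mao et al. (2024) prove that the unit ball of $H^{(d+3)/2}(\mathbb B^d)$ lies in a constant multiple of the closed absolutely convex hull of $\mathcal F$. Thus
$$|\nu(f)|\le C\|f\|_{H^{(d+3)/2}}\|\nu\|.\tag{10}$$

Call an integer $k$ *admissible* if $2k$ is a power of $2^d$ and $k\le n^{1-\kappa/2}$. Divide the cube of Assumption 2.2 into $2k$ congruent cells. Inside each, place a translated and dilated copy of a fixed smooth nonnegative bump.

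By Bernstein's inequality, with probability tending to one, every bump has empirical mean at least $c/k$, for all admissible $k$. This event depends only on the covariates, and we work on it. Rescale the bumps to obtain $\varphi_1,\dots,\varphi_{2k}$ with disjoint supports, $0\le\varphi_j\le C$ and $\widehat{\mathbb P}_X\varphi_j=1/k$.

Scaling gives $\|\sum_jy_j\varphi_j\|_{H^s}\le Ck^{s/d-1/2}|y|_2$ for integer $s$, and interpolation extends this to $s=(d+3)/2$. By (10),
$$\sum_j\nu(\varphi_j)^2\le Ck^{2a}\|\nu\|^2.\tag{11}$$

Some dyadic interval of level $l$ contains at most $N_l$ units. Take an admissible $k\in[N_l,2^dN_l]$. Any probability measure $\mathbb Q$ on those units vanishes on at least $k$ bumps, so (11) gives $\|\mathbb Q-\widehat{\mathbb P}_X\|\ge ck^{-1/2-a}$. This proves $\widehat R_l^{\rm loc}\ge cr_l$.

### B.2 Counting Integer Vectors

For admissible $k$, put $f_j=\varphi_{2j}-\varphi_{2j-1}$, $1\le j\le k$. A *configuration* consists of a dyadic interval $I$ of level $l_0\in\mathcal L_n$, a set $\Gamma\subset\mathcal L_n$ of levels greater than $l_0$, and an admissible $k_l$ for each $l\in\Gamma$.

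Its *tests* are the triples $(l,J,j)$ in which $l\in\Gamma$, $j\le k_l$, and $J\subset I$ is a level-$l$ interval forming the left half of its parent $J^+$. There are $M=\sum_{l\in\Gamma}2^{l-l_0-1}k_l$ tests. A vector $z$ indexed by the units in $I$ *passes* a test if, with $f_j$ taken at resolution $k_l$,
$$\Big|\sum_{T_i\in J}z_if_j(X_i)\Big|<c_0\Big(\sum_{T_i\in J^+}z_i^2f_j(X_i)^2\Big)^{1/2}.\tag{12}$$

**Lemma B.1.** *There is $c_0=c_0(\eta)\in(0,1)$ for which the following holds with probability tending to one. In every configuration, if a nonnegative integer vector with sum $s\le n^2$ fails at most $c_0M/2$ tests, then*
$$M\le C\big(\sqrt{n_Is}+\log^3n\big).$$

*Proof.* Condition on the covariates and the first $l_0$ binary digits of all doses. This fixes the units in $I$. Fix $z$ as well.

Given the first $l-1$ digits, the indicators $1\{T_i\in J\}$ for units in $J^+$ are independent, with means in $[\eta^2/2,1-\eta^2/2]$. Let $Y$ be the sum on the left of (12), and let $V$ be the sum of squares on the right. Then $\mathbb EY^2\ge cV$ and
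$$\mathbb EY^4\le8(\mathbb EY)^4+CV^2\le C(\mathbb EY^2)^2.$$
By the Paley–Zygmund inequality, the test fails with conditional probability at least $c_0$, for a suitable $c_0$. If $V=0$, it always fails.

Tests at the same level involve disjoint sets of units. Revealing the levels in order therefore shows that the number of failures stochastically dominates a Binomial$(M,c_0)$ variable. It is at most $c_0M/2$ with probability at most $e^{-c_0M/8}$.

There are at most $\binom{n_I+s}{s}\le e^{2\sqrt{n_Is}}$ vectors with sum $s$. There are $\exp\{O(\log n\log\log n)\}$ choices of the configuration and of $s$. A union bound completes the proof. ∎

### B.3 Consequences of Balance in One Window

The rest of the argument is deterministic, on $\mathcal E$ and the two events above. Put $\epsilon=c_0/120$. Fix $w\ge0$ and define $\pi_l=(r_l/\widehat R_l(w))^{1/a}$. By Section B.1, $\pi_l\le C$.

Levels with $\pi_l<1/\log n$ contribute at most a constant to (3), and we discard them. At the remaining levels every window has positive weight. Let $\tau>0$ be a small constant, and choose admissible $k_l$ with
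$$2^{-d}\tau\pi_lN_l<k_l\le\tau\pi_lN_l\le N_l.$$
Write $q_l=N_l/k_l\ge1$. For a dyadic $J$ of level $l$, put $\bar w_J=w(J)/N_l$ and $v_i=w_i/\bar w_J$. We measure how evenly the weights are spread by
$$H(J)=\frac1{N_l}\sum_{T_i\in J}\sqrt{v_i},\qquad H_l=\max_JH(J)\le\sqrt{2/\eta}.$$

Let $e_j=\sum_{T_i\in J}v_i\varphi_j(X_i)-q_l$. By (11), $\sum_je_j^2\le C\tau^{2a}N_l$. Let $B_j$ be the set of units in $J$ with $f_j(X_i)\ne0$. By Markov's inequality, all but $3\epsilon k_l$ indices $j\le k_l$ satisfy
$$e_{2j}^2+e_{2j-1}^2\le\frac{C\tau^{2a}q_l}\epsilon,\qquad \sum_{i\in B_j}\sqrt{v_i}\le\frac{H_lq_l}\epsilon,\qquad |B_j|\le\frac{Cq_l}\epsilon.\tag{13}$$
Call these indices *regular*. If $\tau$ is small, a regular index has
$$\sum_{i\in B_j}v_i|f_j(X_i)|=2q_l+e_{2j}+e_{2j-1}\ge q_l.\tag{14}$$
For nonnegative numbers, Hölder's inequality gives $\sum y_i^2\ge(\sum y_i)^3/(\sum\sqrt{y_i})^2$. Therefore
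$$S_j:=\Big(\sum_{i\in B_j}w_i^2f_j(X_i)^2\Big)^{1/2}\ge\frac{c\epsilon\,\bar w_J\sqrt{q_l}}{H_l}.\tag{15}$$
Since $H_l$ is bounded, (13) and (15) allow us to fix $\tau$ so small that every regular index satisfies
$$\Big|\sum_{i\in B_j}w_if_j(X_i)\Big|=\bar w_J|e_{2j}-e_{2j-1}|\le\epsilon S_j.\tag{16}$$

Inequality (14) also gives $\sum_{i\in B_j}\sqrt{v_i}\ge c\sqrt{q_l}$. Summing over regular indices yields $H_l\ge c\sqrt{k_l/N_l}$, that is,
$$\pi_l\le CH_l^2.\tag{17}$$

### B.4 Summation over Bandwidths

For each $H=\sqrt{2/\eta}\,(1-\epsilon)^m$, $m=0,1,\dots$, group together the remaining levels with $(1-\epsilon)H<H_l\le H$. We show that each group has
$$\sum_{l\text{ in the group}}\pi_l\le C\sqrt H.\tag{18}$$
Summing over $m$ then proves (3).

Consider a nonempty group. Let $l_0$ be its smallest level and $\Gamma$ the set of its other levels. By (17), $\pi_{l_0}\le C\sqrt H$, so we may assume $\Gamma\neq\emptyset$. Choose $I$ of level $l_0$ with $H(I)=H_{l_0}$, and consider the configuration $(I,\Gamma,(k_l))$.

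For $l\in\Gamma$, take averages over the level-$l$ intervals $J\subset I$, and put $\rho_J=\bar w_J/\bar w_I$. Then
$$\operatorname{avg}\rho_J=1,\qquad H(I)=\operatorname{avg}\big(H(J)\sqrt{\rho_J}\big).$$
It follows that $\operatorname{avg}\sqrt{\rho_J}\ge1-\epsilon$, and hence $\operatorname{avg}(\sqrt{\rho_J}-1)^2\le2\epsilon$. At most a fraction $16\epsilon$ of the left halves thus have $\rho_J<1/4$. Call a test *good* if $\rho_J\ge1/4$ and $j$ is regular. All but $19\epsilon M$ tests are good.

Let $\Delta=\epsilon'\bar w_I/H$, where $\epsilon'>0$ is a small constant. Round the numbers $w_i/\Delta$, $T_i\in I$, independently and without bias to adjacent integers $z_i$. By (13) and (15), we can fix $\epsilon'$ so that every good test has
$$\Delta^2\sum_{i\in B_j}f_j(X_i)^2\le\epsilon^3S_j^2.$$
For a good test, the square root on the right of (12) is then at least $(1-\epsilon)S_j/\Delta$. By (16) and Chebyshev's inequality, the left side is at most $2\epsilon S_j/\Delta$ with probability at least $1-\epsilon$. In that case $z$ passes the test.

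The expected number of failures is therefore at most $20\epsilon M$, and $\mathbb E\sum_iz_i=HN_I/\epsilon'$. By Markov's inequality, some rounding has at most $60\epsilon M=c_0M/2$ failures and sum at most $3HN_I/\epsilon'$. Lemma B.1 applies to it and gives
$$cN_I\sum_{l\in\Gamma}\pi_l\le M\le C\big(N_I\sqrt H+\log^3n\big).$$
By (17), $H\ge c/\sqrt{\log n}$. Since $N_I\ge n^\kappa$, the logarithmic term is absorbed. This proves (18) and Theorem 3.2. ∎

## C REMAINING PROOFS

**Proof of Proposition 3.4.** We use the partial coloring lemma (Gluskin, 1989; Giannopoulos, 1997). There are absolute constants $c_1,C_1>0$ with the following property. If a symmetric convex set $K\subset\mathbb R^m$ has Gaussian measure at least $e^{-c_1m}$, then $C_1K$ contains a vector in $\{-1,0,1\}^m$ with at least $c_1m$ nonzero entries.

Apply this with Lemma A.1 and $k=c_1m$, and repeat on the uncolored units. Since $\theta>0$, any $m$ units admit signs with $\|\sum_i\sigma_i\delta_{X_i}\|\le Cm^\theta$. In particular $|\sum_i\sigma_i|\le Cm^\theta$. Changing at most $Cm^\theta$ signs makes the two classes differ in size by at most one, and preserves the order of the bound.

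Split the sample recursively in this way, and assign increasing doses in the order of the leaves. Let $D_j$ be the largest value of $\|\sum_{i\in B}(\delta_{X_i}-\widehat{\mathbb P}_X)\|$ over blocks $B$ of depth $j$. Then $D_0=0$ and $D_j\le D_{j-1}/2+CN_j^\theta$, so $D_j\le CN_j^\theta$.

A window of length $2^{-l}$ contains $m\asymp N_l$ consecutive units. They form a disjoint union of blocks of size at most $m$, with at most two blocks of each depth. Summing gives imbalance at most $Cm^{\theta-1}\le Cr_l$. ∎

**Proof of Corollary 4.1.** We may assume $\alpha<(d+3)/2$. All bounds below are uniform over the bandwidths $h=2^{-l}$ and the windows $J=[t_0,t_0+h)$.

For a subinterval $J'\subset J$, let $\nu=\nu_{J'}^{\widehat w}/(nh)$. By (9), $\|\nu\|=O_P((\log n)^ar_l)$, and $\nu$ has total variation $O_P(1)$. Extend a function $f$ of bounded $C^\alpha$ norm to $\mathbb R^d$, and smooth it with a higher-order kernel at scale $\varrho=(nh)^{-1/d}$. The uniform error is $O(\varrho^\alpha)$, and the smoothed function has $H^{(d+3)/2}$ norm $O(\varrho^\alpha/r_l)$. By (10),
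$$|\nu(f)|=O_P\big((\log n)^a(nh)^{-\alpha/d}\big)=o_P\big((nh)^{-1/2}\big).$$

Apply this bound to each term of the identity
$$f^*(x,T)=f^*(x,t_0)+\int_J\partial_tf^*(x,s)1\{T\ge s\}\,ds,\qquad T\in J.$$
We obtain
$$\frac1{nh}\sum_{T_i\in J}\widehat w_if^*(X_i,T_i)=\frac1h\int_J\widehat{\mathbb P}_Xf^*(\cdot,s)\,ds+o_P\big((nh)^{-1/2}\big).$$
The same identity on $[0,1]$ shows that $\sup_s|\widehat{\mathbb P}_Xf^*(\cdot,s)-\mu(s)|=O_P(n^{-1/2})$. The average of $\mu$ over $J$ differs from its value at the midpoint by $O(h^2)$, and $\widehat w(J)/(nh)=1+o_P((nh)^{-1/2})$.

Finally, the weights are bounded and do not depend on the outcomes. The windows select at most $n^2$ distinct nonempty sets of units, and on $\mathcal E$ a window of length $h$ contains at most $Cnh$ units. A sub-Gaussian union bound shows that the noise term is $O_P(\sqrt{\log n/(nh)})$. ∎
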